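\documentclass[conference,onecolumn,a4paper,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Df}{D^{\mathrm{f}}}
\newcommand{\Db}{D^{\mathrm{BF}}}
\allowdisplaybreaks

\begin{document}
\title{Server Pooling between Two Redundancy Systems\\ with Unequal Job Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two providers with Poisson arrivals pool some of their FCFS servers and use cancel-on-complete replication with independent exponential replicas. If their mean job sizes are equal, a provider that can use every server is known to be indifferent to how many servers it lends, and full pooling is best for both. We ask what happens if the mean sizes differ, so that the product-form theory no longer applies. We prove that a provider that can use every server, but withholds some of its own, has a mean response time strictly between its values under balanced fairness and under full pooling. Withholding thus helps it if its jobs are shorter, and hurts it if they are longer. In particular, full pooling is a Nash equilibrium if and only if the mean sizes are equal. For every size ratio other than one, we also find loads at which no fixed sharing configuration benefits both providers. With time-sharing between configurations, a mutually beneficial agreement always exists. Throughout, each provider is assumed to be stable on its own.
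\end{abstract}

\section{Introduction}

Providers that cannot pay one another will share servers only if each of them gets better service in return. Mete, Manjunath, Nair and Prabhu \cite{Mete} studied such agreements in redundancy systems. In their model, each of two providers places some servers in a common pool, and a job is copied to all the servers it may use. For cancel-on-complete (c.o.c.) replication, they conclude that full pooling is the only Pareto-optimal agreement and is a Nash equilibrium. The argument rests on an exact indifference: once a provider has access to all servers, its mean response time does not depend on its own contribution.

This indifference comes from the product form of \cite{Gardner,BCM}, which requires all jobs to have the same mean size. Independent providers have no reason to satisfy that condition. Suppose that each has one server and a load of $0.5$, and that their mean job sizes are $0.5$ and $1$. Full pooling lowers their mean response times from $(1,2)$ to $(0.625,0.875)$, so both would sign the agreement. Would both keep it? A provider that withdraws its server shields that server from its partner's jobs. However, those jobs then stay longer on the other server, where they also cause delay. With equal sizes the two effects cancel exactly. We ask which effect wins when the sizes differ.

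The answer depends only on the order of the two mean sizes. Against a partner that contributes everything, the provider with shorter jobs gains by withholding any number of servers, and the provider with longer jobs loses. This holds for all server counts and all loads at which the providers are stable on their own. In the example, the first provider obtains a mean response time strictly between $0.5$ and $0.625$ by withdrawing, and the only Nash equilibrium is no pooling.

The proof does not compute the stationary distribution. It studies the total delay that one extra job of the partner imposes on the provider. A maximum principle shows that this cost grows with the partner's backlog. A weighted sum of Poisson's equation then relates the cost to the mean response time.

Section~\ref{sec:model} gives the model and two inequalities that hold for every configuration. Section~\ref{sec:main} contains the main result, a two-sided bound for a provider with access to all servers. Section~\ref{sec:game} applies it to equilibria and to the Pareto-frontier. Related work and open questions are in Section~\ref{sec:disc}, and the longer proofs are in the appendices.

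\section{System Model}\label{sec:model}

We use the c.o.c.\ model of \cite{Mete}. Provider $P_i$, $i=1,2$, owns $N_i\ge1$ unit-speed FCFS servers. Its jobs, called class~$i$ jobs, form a Poisson stream of rate $\lambda_i>0$. Their replicas have independent exponential sizes with mean $1/\nu_i$. A job departs, and all its replicas are removed, when one replica completes. We always assume that $\rho_i:=\lambda_i/\nu_i<N_i$. We write $N=N_1+N_2$, $\lambda=\lambda_1+\lambda_2$ and $\rho=\rho_1+\rho_2$, and $-i$ denotes the other provider.

\subsection{Sharing configurations}

In configuration $(k_1,k_2)$, provider $P_i$ puts $k_i\in\{0,\dots,N_i\}$ servers in the common pool and keeps the rest dedicated. A class~$i$ job is replicated on the $N_i$ servers of $P_i$ and on the $k_{-i}$ servers lent by $P_{-i}$. Its stationary mean response time is $D_i(k_1,k_2)$.

A job with $j$ replicas in service completes at rate $j\nu_i$. No pooling therefore gives two M/M/1 queues, and $D_i(0,0)=1/(\nu_i(N_i-\rho_i))$. Full pooling gives one M/G/1 FCFS queue of speed $N$. By the Pollaczek--Khinchine formula,
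\begin{equation}\label{eq:full}
\Df_i:=D_i(N_1,N_2)=\Db_i+\frac{\rho_{-i}}{N(N-\rho)}\Big(\frac1{\nu_{-i}}-\frac1{\nu_i}\Big),
\qquad\text{where}\quad \Db_i:=\frac1{\nu_i(N-\rho)}.
\end{equation}
Here $\Db_i$ is the mean response time, under balanced fair scheduling, of a class that can use all servers \cite{BCM}.

\begin{remark}
The c.o.c.\ results of \cite{Mete} are stated for arbitrary $\nu_1,\nu_2$, and give $D_i=\Db_i$ whenever $k_{-i}=N_{-i}$. They use the equivalence between FCFS redundancy and balanced fairness \cite[Prop.~1]{BCM}, which assumes a common mean size. By \eqref{eq:full}, the equivalence fails for $\nu_1\ne\nu_2$ even at full pooling. For FCFS servers, those results should therefore be read with $\nu_1=\nu_2$.
\end{remark}

\subsection{Pareto-frontier and equilibria}

A configuration is \emph{mutually beneficial} if $D_i<D_i(0,0)$ for both $i$. As in \cite{Mete}, it is \emph{Pareto-optimal} if, in addition, no configuration lowers one $D_i$ without raising the other. Such configurations form the \emph{Pareto-frontier}. When \emph{time-sharing} is allowed, the same definitions are applied to the convex hull of the vectors $(D_1,D_2)$. Nash equilibria refer to the game in which $P_i$ chooses $k_i$ to minimize $D_i$.

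\subsection{Workload description}

Equivalently, each class~$i$ job has a single size $X\sim\mathrm{Exp}(\nu_i)$, which its servers process in parallel \cite{BC}. Let $v_s$ be the time that server $s$ needs to clear the jobs now present. The total work is $W=\sum_s v_s$. An arriving job has the response time $T$ that solves
\begin{equation}\label{eq:fill}
\sum_{s\text{ eligible}}(T-v_s)^+=X,
\end{equation}
and it raises each eligible $v_s$ to $\max(v_s,T)$. This water-filling rule is monotone in $v$. Hence deleting jobs cannot delay the remaining ones.

\begin{lemma}\label{lem:work}
Every configuration is stable. From state $v$, the expected integral of $1+W$ until the system empties is $O(1+\sum_sv_s^2)$. Moreover:
\begin{enumerate}
\item $\rho_1D_1+\rho_2D_2=\E W<\infty$, and full pooling is the unique minimizer of this sum.
\item $(N_1-\rho_1)D_1+(N_2-\rho_2)D_2\le 1/\nu_1+1/\nu_2$. Equality holds at $(0,0)$, and the inequality is strict at $(N_1,N_2)$.
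\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:work}.

\section{Response Time of a Provider with Full Access}\label{sec:main}

In this section $P_2$ contributes all its servers, while $P_1$ withholds at least one. The resulting compatibility graph is known as the N-model.

\begin{theorem}\label{thm:main}
Let $0\le k_1<N_1$. Then
\begin{align*}
\Db_1<D_1(k_1,N_2)<\Df_1&\qquad\text{if }\nu_1>\nu_2,\\
\Df_1<D_1(k_1,N_2)<\Db_1&\qquad\text{if }\nu_1<\nu_2.
\end{align*}
\end{theorem}

For $\nu_1=\nu_2$ the three quantities coincide. This is a known result, which we use in the following form.

\smallskip\noindent\textbf{Equal sizes} (\cite{Gardner}; see also \cite[Thm.~2]{BCM}). \emph{Consider two FCFS c.o.c.\ servers of speeds $\alpha$ and $\beta$, with independent unit-mean exponential replicas. Class~1 uses both servers and class~2 uses only the second. If $\lambda_2<\beta$ and $\lambda<\alpha+\beta$, both classes have finite mean response times, and that of class~1 is $1/(\alpha+\beta-\lambda)$.}
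\smallskip

We first reduce the system to a two-dimensional Markov process. We then compare $D_1$ with $\Db_1$ by a coupling, and with $\Df_1$ through Poisson's equation.

\subsection{A Markov description}

Write $D=D_1(k_1,N_2)$, $\Df=\Df_1$ and $\Db=\Db_1$. Put
\begin{gather*}
a=\frac{N_1-k_1}{N},\quad c=1-a,\quad \gamma=N\nu_1,\quad \eta=N\nu_2,\quad \varepsilon=\gamma-\eta,\\
\alpha=a\gamma,\quad \beta=c\eta,\quad \gamma_0=\alpha+\beta=\gamma-c\varepsilon,\\
\ell_1=\lambda_1/\gamma,\quad \ell_2=\lambda_2/\eta,\quad \ell=\ell_1+\ell_2<1,\quad r=\lambda_2/\beta=\ell_2/c<1.
\end{gather*}
In this notation,
\begin{equation}\label{eq:norm}
\Db=\frac1{\gamma(1-\ell)},\qquad \Df=\frac1\gamma+\frac{\ell_1/\gamma+\ell_2/\eta}{1-\ell}.
\end{equation}

Let $x$ be the time until all class~1 jobs now present have left. Let $n$ be the number of class~2 jobs now present that will still be there after time $x$. By memorylessness, the common pool then needs a further $n$ independent $\mathrm{Exp}(\beta)$ times to clear them. Hence $(x,n)$ is a Markov process, with the following dynamics.
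\begin{itemize}
\item While $x>0$, it decreases at unit rate. While $x=0<n$, the count $n$ drops by one at rate $\beta$.
\item A class~2 arrival increases $n$ by one.
\item A class~1 arrival starts service after time $x$, at \emph{level} $n$. At a level $j\ge1$, it completes at rate $\alpha$ and moves to level $j-1$ at rate $\beta$. At level $0$ it has all the servers and completes at rate $\gamma$. If $T$ is its response time and $n^+$ its final level, the state jumps to $(T,n^+)$.
\end{itemize}
The system is empty exactly in state $(0,0)$.

This process is monotone. Take two copies with the same $\alpha,\beta,\lambda_1,\lambda_2$ and with coordinatewise ordered initial states. Let the lower copy have the same or a larger value of $\gamma$. Give them the same arrivals, and the same rate-$\beta$ clock for use at $x=0$. For each class~1 job, use the same rate-$\alpha$ and rate-$\beta$ clocks, measured from the start of its service. Couple the additional completion clocks at level $0$, of rate $\gamma-\alpha$, by thinning. In the lower copy, the service of that job lasts no longer and ends at no higher a level. The states therefore remain ordered.

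\subsection{Comparison with balanced fairness}

\begin{lemma}\label{lem:bf}
If $\varepsilon\ne0$, then $D-\Db$ is nonzero and has the sign of $\varepsilon$.
\end{lemma}

\begin{proof}
Let $(x,n)$ be stationary. Let $t_+$ and $t_0$ be the mean times that a class~1 job spends at positive levels and at level $0$. Then
\[
D=\E x+t_++t_0,\qquad \alpha t_++\gamma t_0=1,\qquad \E n=\E n^++\beta t_+,\qquad D_2=\E x+\frac{\E n+1}{\beta}.
\]
The common pool is busy whenever the system is nonempty. This event therefore has probability $\omega=r+\lambda_1t_0$. The identity in Lemma~\ref{lem:work}(1) reads $\E x+c\,\E n/\beta=\ell_1D+\ell_2D_2$. Substituting the relations above gives
\begin{equation}\label{eq:G}
\eta(1-\ell)(D-\Db)=G,\qquad G:=r-(1-r)\,\E n^+-\frac{\lambda_2}{\lambda_1}(\omega-r).
\end{equation}
This derivation holds for any real $a\in(0,1)$ for which the means are finite.

Suppose that $\lambda<\gamma_0$. Replacing $\gamma$ by $\gamma_0$, with $\alpha$ and $\beta$ fixed, gives the equal-size system. For that system $G=0$, by the cited result and \eqref{eq:G}. By the coupling, $\E n^+$ is nonincreasing in $\gamma$. Also $\omega$ is strictly decreasing in $\gamma$, since for a positive fraction of time only the faster copy is empty. Thus $G$ has the sign of $\gamma-\gamma_0=c\varepsilon$.

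Now suppose that $\lambda\ge\gamma_0$. Since $\gamma_0-\lambda=\gamma(1-\ell)-c\varepsilon(1-r)$, this forces $\varepsilon>0$. Let
\[
g_j=\sum_{i\ge j}\Prob(n=i)(\beta/\gamma_0)^{i-j}
\]
be the probability that a class~1 job visits level $j$. Then $\Prob(n^+=0)=g_0$, and $\Prob(n^+=j)=\alpha g_j/\gamma_0$ for $j\ge1$. Upcrossings of $n$ from $j$ to $j+1$ are at least as frequent as the downcrossings caused by class~1 arrivals, so
\[
\lambda_2\Big(g_j-\frac{\beta}{\gamma_0}g_{j+1}\Big)\ge\lambda_1\frac{\beta}{\gamma_0}g_{j+1}.
\]
As $\lambda\ge\gamma_0$, we get $g_{j+1}\le rg_j$. It follows that
\[
(1-r)\,\E n^+\le\Prob(n^+>0)\le\frac{\alpha r}{\gamma_0-\lambda_2}.
\]
Since $\omega<1$ and $\lambda_1\ge\gamma_0-\lambda_2$, we also have $(\lambda_2/\lambda_1)(\omega-r)<\beta r(1-r)/(\gamma_0-\lambda_2)$. The two bounds add up to $r$. Hence $G>0$.
\end{proof}

\subsection{Comparison with full pooling}

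Start the process at $(x,n)$. Let $V_n(x)$ be the expected sum of $T-D$ over the class~1 jobs that arrive before the system is first empty. In particular, $V_0(0)=0$. Define
\[
Y_n(x)=\E_{x,n}\big[T+V_{n^+}(T)\big],\qquad d_n=V_{n+1}-V_n\quad(n\ge0),\qquad d_{-1}=0.
\]
Thus $d_n(x)$ is the total delay that one extra class~2 job imposes on class~1. By Lemma~\ref{lem:work}, $V_n(x)$ and $Y_n(x)$ are $O(1+x^2+n^2)$. Conditioning on the first event shows that they are continuously differentiable and satisfy Poisson's equation in the form
\begin{align}
V_n'&=\lambda_2d_n+\lambda_1(Y_n-V_n-D),&&n\ge0,\label{eq:V}\\
Y_n'&=\alpha(Y_n-V_n-x)+\beta(Y_n-Y_{n-1}),&&n\ge1,\label{eq:Y}\\
Y_0'&=\gamma(Y_0-V_0-x),\label{eq:Y0}\\
V_n'(0)&=\beta d_{n-1}(0),&&n\ge0.\label{eq:bd}
\end{align}
The case $n=0$ of \eqref{eq:bd} is the renewal-reward theorem: the sum of $T-D$ over a busy period has mean zero.

Call a family of functions \emph{tame} if it is bounded by a polynomial in $x$ and $n$. By \eqref{eq:V}--\eqref{eq:Y0}, the functions $V_n$ and $Y_n$ are smooth, and their derivatives of each order are tame. We will repeatedly use the fact that, for tame $f,g$ and $\mu>0$,
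\begin{equation}\label{eq:ode}
f'=\mu f-g\quad\Longrightarrow\quad f(x)=\int_0^\infty e^{-\mu t}g(x+t)\,dt.
\end{equation}

We compare $d_n(0)$ with
\[
d^*=\frac{\lambda_1}{\eta^2(1-\ell)}.
\]
This is the delay that a class~2 job imposes on class~1 when it enters an empty, fully pooled system.

\begin{lemma}\label{lem:mono}
\begin{enumerate}
\item Each $d_n(x)$ is nondecreasing in $x$, and $0\le d_0(0)\le d_1(0)\le\cdots$. If $d_0(0)>0$, then $d_1(0)>d_0(0)$.
\item If $d_0(0)\le d^*$, then $D-\Df\le(\lambda_2/\lambda_1)\,(d_0(0)-d^*)$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:mono}. To state a second relation between $D$ and the $d_n(0)$, let $\theta$ be the unique root in $(0,\min(\gamma,\eta))$ of
\begin{equation}\label{eq:theta}
w_1+w_2=1,\qquad w_1=\frac{\lambda_1}{\gamma-\theta},\quad w_2=\frac{\lambda_2}{\eta-\theta}.
\end{equation}
It is the decay rate of the waiting time under full pooling. Equation \eqref{eq:theta} gives $\theta+\lambda=w_1\gamma+w_2\eta$. Clearing denominators gives a quadratic, whose other root $\theta'$ satisfies
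\[
\theta+\theta'=\gamma+\eta-\lambda,\qquad \theta\theta'=\gamma\eta(1-\ell),\qquad \theta'-\eta=\varepsilon w_2.
\]
With $C=\theta w_2/(\gamma\lambda_1)$, formula \eqref{eq:norm} becomes
\begin{equation}\label{eq:Df}
\Df=\frac1\theta+\frac1{\theta'}-\frac1\eta=\frac1\theta-\varepsilon Cd^*.
\end{equation}

\begin{lemma}\label{lem:sum}
Let $u=\alpha-\lambda_1$.
\begin{enumerate}
\item If $u<\theta$, then $D=1/\theta-\varepsilon C\bar d$, where $\bar d$ is an average of the $d_n(0)$, $n\ge0$, with strictly positive weights.
\item If $u>0$, then $D\le 1/u-\beta(1-r)\,d_1(0)/\lambda_1$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:sum}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:bf}, it remains to show that $D<\Df$ if $\varepsilon>0$, and that $D>\Df$ if $\varepsilon<0$.

\emph{Case $\varepsilon>0$.} If $d_0(0)<d^*$, then $D<\Df$ by Lemma~\ref{lem:mono}(2). Otherwise Lemma~\ref{lem:mono}(1) gives $d_n(0)\ge d^*$ for all $n$, strictly for $n\ge1$. If $u<\theta$, then Lemma~\ref{lem:sum}(1) and \eqref{eq:Df} give $D-\Df=-\varepsilon C(\bar d-d^*)<0$. If $u\ge\theta$, we use Lemma~\ref{lem:sum}(2) and the identity $c(1-r)=1-\ell-u/\gamma$:
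\[
D<\frac1u-\frac{c(1-r)}{\eta(1-\ell)}=\frac1u-\frac1\eta+\frac{u}{\theta\theta'}
=\Df+\frac{(u-\theta)(u-\theta')}{u\theta\theta'}.
\]
The last term is at most zero, because $w_2<1$ gives $\theta'=\gamma-\lambda_1+(\eta-\theta-\lambda_2)>u$.

\emph{Case $\varepsilon<0$.} We first check that $u<\theta$. This is clear if $u\le0$. Otherwise $0<u<\gamma<\eta$, and the claim follows from
\[
\frac{\lambda_1}{\gamma-u}+\frac{\lambda_2}{\eta-u}\le\frac{\ell}{1-u/\gamma}=\frac{\ell_1+\ell_2}{\ell_1+c}<1.
\]
Hence $D-\Df=|\varepsilon|C(\bar d-d^*)$. Suppose that $d_0(0)<d^*$. The two parts of Lemma~\ref{lem:mono} then give
\[
|\varepsilon|C\,(d_0(0)-d^*)\le D-\Df\le\frac{\lambda_2}{\lambda_1}(d_0(0)-d^*),
\]
so that $|\varepsilon|C\ge\lambda_2/\lambda_1$. This is impossible, since $\theta<\gamma$ implies
\[
\frac{\lambda_1}{\lambda_2}\,|\varepsilon|C=\frac{\theta(\eta-\gamma)}{\gamma(\eta-\theta)}<1.
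\]
Therefore $d_0(0)\ge d^*$. Lemma~\ref{lem:mono}(1) now gives $\bar d>d^*$, and so $D>\Df$.
\end{proof}

\section{Equilibria and Pareto-Optimal Configurations}\label{sec:game}

With equal sizes, full pooling minimizes both mean response times \cite{Mete}, so the providers have nothing to negotiate. We now show that this fails for every unequal pair of sizes.

\subsection{Nash equilibria}

\begin{corollary}\label{cor:nash}
Full pooling is a Nash equilibrium if and only if $\nu_1=\nu_2$. If $\nu_1\ne\nu_2$ and the choices are restricted to $k_i\in\{0,N_i\}$, then $(0,0)$ is the only Nash equilibrium.
\end{corollary}

\begin{proof}
For equal sizes, a deviation from full pooling leaves the deviator's mean response time unchanged. Otherwise label the providers so that $\nu_1>\nu_2$. By Theorem~\ref{thm:main}, every deviation by $P_1$ from full pooling is profitable.

A provider that lends servers and receives none is strictly worse off than at $(0,0)$. Indeed, the partner's jobs can only raise the workloads of its servers, and they do so with positive probability. Hence, in the restricted game, $k_1=0$ is strictly dominant for $P_1$. The unique best reply of $P_2$ is $k_2=0$.
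\end{proof}

For fixed loads and nearly equal sizes, full pooling is mutually beneficial by \eqref{eq:full}. Corollary~\ref{cor:nash} shows that it nevertheless has to be enforced.

\subsection{Pareto-frontier}

\begin{theorem}\label{thm:pareto}
Let $\nu_1>\nu_2$.
\begin{enumerate}
\item With or without time-sharing, full pooling is Pareto-optimal if and only if
\[
\Big(\frac{\nu_1}{\nu_2}-1\Big)\rho_2(N_1-\rho_1)<N(N_2-\rho_2).
\]
\item Without time-sharing, the Pareto-frontier is empty if
\begin{equation}\label{eq:empty}
\frac{N}{N_1-\rho_1}\le1+\frac{\rho_2}{N_1-1+(\nu_2/\nu_1)(N_2+1-\rho_2)}.
\end{equation}
For any $N_1,N_2$ and any $\nu_1>\nu_2$, this holds for all admissible loads $(\rho_1,\rho_2)$ close enough to $(0,N_2)$.
\item With time-sharing, the Pareto-frontier is never empty. It always contains a point with $D_1<\Df_1$.
\end{enumerate}
\end{theorem}

\begin{proof}
1) By Lemma~\ref{lem:work}(1), full pooling is never dominated. It is thus Pareto-optimal exactly when it is mutually beneficial. By \eqref{eq:full}, $\Df_2<\Db_2<D_2(0,0)$. The inequality $\Df_1<D_1(0,0)$ rearranges to the stated condition.

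2) If $k_1=0$, then $P_2$ gains nothing. Let $k_1\ge1$ and tag a class~1 job. Its response time can only fall if we delete all other class~1 jobs and let it use every server. It then finds $j=N_1-k_1$ idle servers. The other $m=N_2+k_1$ servers form an M/M/1 queue. They become free after a time $v$, which is $\mathrm{Exp}(\nu_2(m-\rho_2))$ with probability $\rho_2/m$ and zero otherwise. By \eqref{eq:fill}, $NT=X+m\min(v,X/j)$, where $X/0=\infty$. Therefore
\[
D_1(k_1,k_2)\ge\frac1{N\nu_1}\Big(1+\frac{\rho_2}{N_1-k_1+(\nu_2/\nu_1)(N_2+k_1-\rho_2)}\Big).
\]
The right side increases with $k_1$. Under \eqref{eq:empty}, its value at $k_1=1$ is at least $D_1(0,0)$, so $P_1$ gains nothing. Finally, \eqref{eq:empty} is strict at $(\rho_1,\rho_2)=(0,N_2)$ because $\nu_2<\nu_1$.

3) Consider the segment of time-shared points between $(0,N_2)$ and full pooling. We claim that it contains a mutually beneficial point with $D_1<\Df_1$. If full pooling is mutually beneficial, any other point of the segment close enough to it will do, by Theorem~\ref{thm:main}.

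Otherwise $\Df_1\ge D_1(0,0)$. At $(0,N_2)$, the first class~1 job in line completes at rate at least $N_1\nu_1$, and sometimes faster. Thus $D_1(0,N_2)<D_1(0,0)$. Some point of the segment therefore has $D_1=D_1(0,0)$ and gives positive weight to full pooling. By Lemma~\ref{lem:work}(2), $D_2<D_2(0,0)$ at that point. Moving slightly towards $(0,N_2)$ proves the claim.

Now minimize $D_1+D_2$ over the points of the convex hull that lie coordinatewise below the point just found. A minimizer is Pareto-optimal and has $D_1<\Df_1$.
\end{proof}

For example, \eqref{eq:empty} holds for $N_1=N_2=1$, $\rho_1=0.2$, $\rho_2=0.9$ and $\nu_1=2\nu_2$. No fixed configuration helps both of these providers. The proof of part~3 gives an agreement that does: the provider with longer jobs always lends its server, and the other lends its server part of the time.

\section{Discussion}\label{sec:disc}

\subsection{Related work}

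Partial pooling without payments was studied for loss systems in \cite{Loss}, for redundancy systems in \cite{Mete}, and for other delay systems in \cite{Delay}. The sharing model, the notion of Pareto-optimality and the use of time-sharing are taken from \cite{Mete}.

The closest queueing result is that of Gardner et al.\ \cite{Gardner}, who showed that the fully redundant class in the N-model has the response time of a pooled M/M/1 queue. Extensions to other graphs appear in \cite{BCM,GR}. These FCFS results assume a common job size distribution. Bonald and Comte \cite{BC} point out that FCFS is sensitive to this assumption, and propose service interruptions to approach balanced fairness. Work outside the product-form setting includes comparisons of scheduling policies \cite{ARV} and many-server limits \cite{Stolyar}. Water-filling models are studied in \cite{SS}. We know of no earlier bound like Theorem~\ref{thm:main} for class-dependent sizes.

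It is classical that merging queues with different service times can be harmful \cite{SW,vDS}, and Theorem~\ref{thm:pareto}(1) is a calculation of that kind. It compares full pooling with no pooling, both of which are explicit here. Theorem~\ref{thm:main} concerns the intermediate configurations. These resemble coupled processors, whose exact analysis leads to boundary value problems \cite{FI}. Comparing systems through monotonicity of value functions is a standard method; see \cite{Koole}. The steps specific to our model are the boundary relation \eqref{eq:tri}, which makes a maximum principle available, and the weights in Lemma~\ref{lem:sum}.

\subsection{Future work}

Theorem~\ref{thm:main} compares each level of withholding with full pooling. We have not shown that $D_1(k_1,N_2)$ is monotone in $k_1$. Nor have we found all Nash equilibria when both providers may contribute intermediate numbers of servers. More than two providers and non-exponential sizes also remain open.

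\appendices

\section{Proof of Lemma~\ref{lem:work}}\label{app:work}

Let $W_i$ be the sum of $v_s$ over the servers owned by $P_i$. These servers are always eligible for class~$i$. By \eqref{eq:fill}, the response time $T_i$ of a class~$i$ arrival satisfies
\begin{equation}\label{eq:own}
N_iT_i\le W_i+X.
\end{equation}
Let $Q=\frac12\sum_sv_s^2$, and let $T_i(y)$ be the response time of an arrival of size $y$. A class~$i$ arrival raises $Q$ by $\int_0^XT_i(y)\,dy$, which has mean $\E_vT_i/\nu_i$. The drift of $Q$ is therefore
\[
-W+\sum_i\rho_i\E_vT_i\le-\sum_i\Big(1-\frac{\rho_i}{N_i}\Big)W_i+\sum_i\frac{\rho_i}{N_i\nu_i}.
\]
From any bounded set, the system empties in bounded time with probability bounded away from zero. The Foster--Lyapunov criterion \cite{MT} now gives stability, $\E W<\infty$, and the bound $O(1+Q)$ on the expected integral of $1+W$ until emptying.

1) Each class~$i$ job present has mean remaining size $1/\nu_i$. Little's law gives $\E W=\rho_1D_1+\rho_2D_2$. Use the same arrivals and sizes in every configuration. Work drains at rate at most $N$, and under full pooling it drains at rate $N$ whenever $W>0$. So full pooling minimizes $W$ pathwise. In any other configuration, some class cannot use some server. A lone job of that class is served at a rate below $N$, so the inequality is strict for a positive fraction of time.

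2) Take stationary means in \eqref{eq:own} and add over $i$. This gives $N_1D_1+N_2D_2\le\E W+1/\nu_1+1/\nu_2$, and the inequality follows from part~1. Equality at $(0,0)$ is immediate. At full pooling, \eqref{eq:full} shows that $\sum_i(N_i-\rho_i)D_i=\sum_iN_i/(N\nu_i)<\sum_i1/\nu_i$. \qed

\section{Proof of Lemma~\ref{lem:mono}}\label{app:mono}

We derive a closed system for the mixed derivatives, prove a maximum principle for it, and apply the principle twice.

\subsection{Equations for the mixed derivatives}

Put $y_n=Y_{n+1}-Y_n$ for $n\ge0$, and $y_{-1}=Y_0'/\eta$. Equation \eqref{eq:Y0} can be written as $Y_0'=\alpha(Y_0-V_0-x)+\beta y_{-1}$. Taking differences in \eqref{eq:V}--\eqref{eq:Y0} gives, for $n\ge0$,
\begin{equation}\label{eq:diff}
d_n'=\lambda_2(d_{n+1}-d_n)+\lambda_1(y_n-d_n),\qquad
y_n'=\alpha(y_n-d_n)+\beta(y_n-y_{n-1}).
\end{equation}
Let $p_n=d_n'$ for $n\ge0$, and $q_n=y_n'$ for $n\ge-1$. Differentiate \eqref{eq:diff} and solve, using \eqref{eq:ode} for the second equation. For $n\ge0$ we get
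\begin{align}
p_n(x)&=e^{-\lambda x}p_n(0)+\int_0^xe^{-\lambda t}(\lambda_2p_{n+1}+\lambda_1q_n)(x-t)\,dt,\label{eq:p}\\
q_n(x)&=\int_0^\infty e^{-\gamma_0t}(\alpha p_n+\beta q_{n-1})(x+t)\,dt.\label{eq:q}
\end{align}
At level $0$, equations \eqref{eq:V} and \eqref{eq:Y0} give
\begin{equation}\label{eq:lev0}
V_0'=\lambda_2d_0+\lambda_1(x-D)+\ell_1Y_0',\qquad Y_0''=\gamma(Y_0'-V_0'-1).
\end{equation}
Hence $Y_0'''=(\gamma-\lambda_1)Y_0''-\gamma(\lambda_2p_0+\lambda_1)$, and by \eqref{eq:ode},
\begin{equation}\label{eq:qm}
q_{-1}(x)=\gamma\int_0^\infty e^{-(\gamma-\lambda_1)t}\big(\ell_2\,p_0(x+t)+\lambda_1/\eta\big)\,dt.
\end{equation}

We also need a relation at $x=0$. By \eqref{eq:bd},
\begin{equation}\label{eq:p0}
p_n(0)=\beta\big(d_n(0)-d_{n-1}(0)\big),\qquad n\ge0.
\end{equation}
Let $e_n=y_n(0)-d_n(0)$. At $x=0$, equations \eqref{eq:diff} become
\[
\lambda_1e_n=p_n(0)-rp_{n+1}(0)\quad(n\ge0),\qquad
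q_n(0)=\gamma_0e_n-\beta e_{n-1}+p_n(0)\quad(n\ge1).
\]
Eliminating $e_n$ and $e_{n-1}$ leaves a relation with positive coefficients:
\begin{equation}\label{eq:tri}
(\gamma_0+\lambda)\,p_n(0)=\gamma_0r\,p_{n+1}(0)+\beta\,p_{n-1}(0)+\lambda_1q_n(0),\qquad n\ge1.
\end{equation}
The coefficient on the left exceeds the sum of those on the right by $\alpha(1-r)>0$.

\subsection{A maximum principle}

\begin{lemma}\label{lem:max}
Let $(p_n)_{n\ge0}$ and $(q_n)_{n\ge-1}$ be any tame continuous functions that satisfy \eqref{eq:p} and \eqref{eq:q}. Suppose that \eqref{eq:tri} holds with $\le$ in place of $=$, that $p_0(0)\le0$, and that
\[
q_{-1}(x)\le\gamma\ell_2\int_0^\infty e^{-(\gamma-\lambda_1)t}p_0(x+t)\,dt.
\]
Then all $p_n$ and $q_n$ are nonpositive.
\end{lemma}

\begin{proof}
For small $\sigma>0$, put $A=\gamma/(\gamma-\sigma)$, $B=\eta/(\eta-\sigma)$ and $H_n(x)=e^{\sigma x}B^n$. Then $\alpha+\beta A/B=A(\gamma_0-\sigma)$. Choose $\sigma<\gamma-\lambda_1$ so small that
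\begin{equation}\label{eq:small}
\frac{\gamma\ell_2}{\gamma-\lambda_1-\sigma}<\frac AB,\qquad
\gamma_0rB+\frac\beta B+\lambda_1A<\gamma_0+\lambda,\qquad
\lambda_2B+\lambda_1A<\lambda+\sigma.
\end{equation}
This is possible because the first two inequalities hold at $\sigma=0$, and the left side of the third is $\lambda+\ell\sigma+O(\sigma^2)$.

Let $M$ be the supremum of the ratios $p_n(x)/H_n(x)$, $n\ge0$, and $q_{-1}(x)/(AH_{-1}(x))$. Suppose that $M>0$. By tameness, $M$ is finite and attained. Induction in \eqref{eq:q} gives $q_n\le MAH_n$ for all $n$.

The first inequality of \eqref{eq:small} gives $q_{-1}<MAH_{-1}$ everywhere. The second gives $p_n(0)<MH_n(0)$ for $n\ge1$, and this holds for $n=0$ by assumption. The third, used in \eqref{eq:p}, then gives $p_n<MH_n$ everywhere. So $M$ is not attained, a contradiction. Hence $M\le0$, and \eqref{eq:q} gives $q_n\le0$ by induction.
\end{proof}

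\subsection{Proof of the two statements}

1) We first show that $d_0(0)=V_1(0)\ge0$. Couple the copies started at $(0,1)$ and $(0,0)$, and stop when the upper copy empties. The lower copy is then empty too, so it has completed a whole number of busy periods. By Wald's identity, its sum of $T-D$ has mean zero. Every response time in the upper copy is at least as large, so $V_1(0)\ge0$.

Thus $p_0(0)\ge0$, and Lemma~\ref{lem:max} applies to $(-p,-q)$. We conclude that $p_n\ge0$ and $q_n\ge0$. Since $p_n=d_n'$, this and \eqref{eq:p0} give both monotonicity statements. If $d_0(0)>0$, then \eqref{eq:tri} gives $(\gamma_0+\lambda)p_1(0)\ge\beta p_0(0)>0$. Hence $d_1(0)>d_0(0)$.

2) Let $p^*=\eta d^*$. The constant functions $p_n=q_n=p^*$ satisfy \eqref{eq:p}, \eqref{eq:q} and \eqref{eq:qm}. They satisfy \eqref{eq:tri} with $\ge$. If $d_0(0)\le d^*$, then $p_0(0)\le\beta d^*\le p^*$. Lemma~\ref{lem:max} applies to $(p-p^*,q-p^*)$ and gives $q_{-1}(0)\le p^*$.

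Now evaluate \eqref{eq:lev0} at $x=0$, where $V_0'(0)=0$:
\[
D=\frac{\lambda_2}{\lambda_1}d_0(0)+\frac1\gamma+\frac{\eta}{\gamma^2}q_{-1}(0).
\]
By \eqref{eq:norm}, replacing $d_0(0)$ and $q_{-1}(0)$ by $d^*$ and $p^*$ turns the right side into $\Df$. Subtracting proves the claim. \qed

\section{Proof of Lemma~\ref{lem:sum}}\label{app:sum}

All series below have geometric weights and tame terms. They may therefore be rearranged and differentiated term by term.

\subsection{The case $u<\theta$}

Put
\[
\kappa=\theta+\lambda=w_1\gamma+w_2\eta,\qquad U=\gamma_0-\theta=a(\gamma-\theta)+c(\eta-\theta),\qquad
\zeta=\frac{w_2U}{c\kappa},\qquad S=\frac{w_1\gamma U}{\kappa}.
\]
These numbers are positive. Direct substitution gives
\begin{equation}\label{eq:id}
S+\beta\zeta=U,\qquad \frac{\lambda_2}{\zeta}+\frac{\alpha\lambda_1}{S}=\kappa,\qquad
\frac{\lambda_1U}{S}=\frac{(\gamma-\theta)\kappa}{\gamma},\qquad 1-\zeta=\frac{\theta-u}{c\kappa}.
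\end{equation}
In particular, $0<\zeta<1$. Since $\kappa-\eta=\varepsilon w_1$ and $\kappa-\gamma_0=\varepsilon(w_1-a)$, we also have
\begin{align}
S-\lambda_1&=u-\theta+\beta(1-\zeta)=-\varepsilon cw_1(1-\zeta),\label{eq:id2}\\
\lambda_2-\beta\zeta&=(\kappa-\gamma_0)+(S-\lambda_1)=\varepsilon(cw_1\zeta-aw_2).\label{eq:id3}
\end{align}

Let $\mu_0=\gamma$ and $\pi_0=\kappa/\gamma$. For $n\ge1$, let $\mu_n=\alpha$ and $\pi_n=\lambda_1\zeta^n/S$. By \eqref{eq:id}, for all $n\ge0$,
\begin{equation}\label{eq:adj}
\lambda_2\zeta^{n-1}\mathbf 1_{n\ge1}+\mu_n\pi_n=\kappa\zeta^n,\qquad
\lambda_1\zeta^n+\beta\pi_{n+1}=(\mu_n+\beta\mathbf 1_{n\ge1}-\theta)\pi_n.
\end{equation}
Write $Z=1/(1-\zeta)$. Summing \eqref{eq:adj} over $n$ gives $\sum_n\mu_n\pi_n=(\theta+\lambda_1)Z$ and $\sum_n\pi_n=Z$.

We evaluate $\Phi=\sum_{n\ge0}(\zeta^nV_n-\pi_nY_n)$ at $x=0$ in two ways. By \eqref{eq:V}--\eqref{eq:Y0} and \eqref{eq:adj},
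\[
\Phi'=\theta\Phi-\lambda_1DZ+(\theta+\lambda_1)Zx.
\]
So \eqref{eq:ode} gives $\Phi(0)=Z\big(\lambda_1D/\theta-(\theta+\lambda_1)/\theta^2\big)$.

On the other hand, $V_n(0)=\sum_{j<n}d_j(0)$, and \eqref{eq:V} and \eqref{eq:bd} give
\begin{equation}\label{eq:YV}
\lambda_1\big(Y_n(0)-V_n(0)\big)=\lambda_1D+\beta d_{n-1}(0)-\lambda_2d_n(0).
\end{equation}
Therefore $\Phi(0)=\sum_nJ_nd_n(0)-DZ$, where
\[
J_n=\sum_{m>n}(\zeta^m-\pi_m)+\frac{\lambda_2\pi_n-\beta\pi_{n+1}}{\lambda_1}.
\]
For $n\ge1$, equations \eqref{eq:id2} and \eqref{eq:id3} give $J_n=-\varepsilon aw_2\zeta^n/S$. For $n=0$ there is the additional term
\[
\lambda_2\Big(\frac{\pi_0}{\lambda_1}-\frac1S\Big)=-\frac{\varepsilon c\lambda_2}{S(\gamma-\theta)},
\qquad\text{so that}\qquad J_0=-\frac{\varepsilon w_2U}{S(\gamma-\theta)}.
\]
In both cases $J_n=-\varepsilon w_2\mu_n\pi_n/(\gamma\lambda_1)$. Equating the two values of $\Phi(0)$ yields
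\[
\frac{(\theta+\lambda_1)Z}{\theta}\Big(D-\frac1\theta\Big)=-\frac{\varepsilon w_2}{\gamma\lambda_1}\sum_n\mu_n\pi_nd_n(0).
\]
This is statement~1, with weights proportional to $\mu_n\pi_n$.

\subsection{The case $u>0$}

Let $h_n=Y_n-V_n-x$. For $n\ge1$, equations \eqref{eq:V} and \eqref{eq:Y} give
\[
h_n'=uh_n+\beta(h_n-h_{n-1})+\beta d_{n-1}-\lambda_2d_n-\lambda_1(x-D)-1.
\]
Fix $z\in(r,1)$. Write $\hat f=(1-z)\sum_{n\ge1}z^{n-1}f_n$ and $u_z=u+\beta(1-z)$. Then
\[
\hat h'=u_z\hat h+(\beta z-\lambda_2)\hat d+\beta(1-z)(d_0-h_0)-\lambda_1(x-D)-1.
\]
Put $K=(\beta z-\lambda_2)\hat d(0)$. Lemma~\ref{lem:mono}(1) gives $\hat d(x)\ge\hat d(0)\ge d_1(0)$. By \eqref{eq:ode} and \eqref{eq:YV} respectively, as $z\uparrow1$,
\begin{align*}
u_z\hat h(0)&\le1+\lambda_1(1/u_z-D)-K+O(1-z),\\
\lambda_1\hat h(0)&=\lambda_1D+K+O(1-z).
\end{align*}
Eliminating $\hat h(0)$ gives
\[
(\beta z-\lambda_2)\,d_1(0)\le K\le\lambda_1(1/u_z-D)+O(1-z).
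\]
Letting $z\uparrow1$ proves statement~2. \qed

\end{document}
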